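\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Superintegrability of the wheeled inverted pendulum mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines the unforced dynamics of the Wheeled Inverted Pendulum (WIP), the standard model of the Segway. The wheels roll ideally on a level plane, and the body, whose center of mass is off the axle, may swing through a full turn. The two nonholonomic momenta of this system are not conserved. In the first part we prove that, for all masses and inertias in the model, the four-dimensional reduced system nevertheless has three global $C^\infty$ first integrals, independent away from equilibria. It preserves a smooth volume and is Hamiltonian for a smooth Poisson bracket. Almost every reduced motion is periodic, and almost every full motion is bounded and quasi-periodic. In contrast, for tall bodies with parameters off two hypersurfaces, no global real-analytic integral of the reduced system is independent of the energy. The second part treats control, excluding one relation among the parameters. A single arbitrarily weak motor can steer any state to any other. With two such motors, every steady upright motion can be made almost globally asymptotically stable in the reduced space by smooth static feedback.
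\end{abstract}

\section{Introduction}

In a nonholonomic system, symmetry produces a momentum equation and need not produce a conservation law \cite{BKMM}. Reduced systems therefore often have no first integral besides the energy, no invariant volume and no Hamiltonian structure. The Chaplygin sleigh is the familiar example: its turning dies out and it runs off along a straight line. We study a vehicle whose momentum equations resemble those of the sleigh and whose behavior is the opposite.

The Wheeled Inverted Pendulum (WIP) is a rigid body hinged on the axle of two driven wheels. Its accessibility and local controllability are examined in \cite{Salerno,Pathak}. Controllers are obtained by partial feedback linearization in \cite{Pathak} and by energy shaping in \cite{Delgado}, and regions of attraction near the upright position are estimated in \cite{Fici}. In \cite{GBD}, Gajbhiye, Banavar and Delgado look for conserved quantities using the symmetry group $SE(2)\times\mathbb S^1$. They obtain a forward momentum and a yaw momentum, both of which vary in time. They propose to seek a frame that simplifies the equations, and control laws that hold the body upright at prescribed momenta. For the simple pendulum, almost global stabilization by continuous feedback is due to Angeli \cite{Angeli}.

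The closest geometric result is that of Balseiro and Sansonetto \cite{BS}. For a one-dimensional shape space they give conditions under which there is a full set of integrals linear in the velocities, called horizontal gauge momenta, and they deduce periodicity and a Poisson structure. Invariant volumes whose density depends only on the configuration are characterized in \cite{GM,CB}. In \cite{CB} it is shown that a sleigh carrying an oscillator has no such volume. A different source of periodic motion is time reversal, used for a rolling ball in \cite{Hermans,Zenkov}, and rank-two Poisson structures are built from periodic flows in \cite{FGS}.

Our objective is to show that the WIP is superintegrable, by a mechanism that requires neither gauge momenta nor a configuration-dependent density. We fold the reduced space along a reversing reflection, a device from the local theory of reversible fields \cite{Teixeira}. We then show that the folded flow extends to one that is globally conjugate to free fall. This gives integrals, a volume and a Poisson bracket on the whole reduced space, including its equilibria and separatrices (Theorem \ref{main}), and it describes the motion (Theorem \ref{motion}). Theorems \ref{poly} and \ref{analytic} give conditions under which the new integrals cannot be replaced by polynomial or analytic ones. Systems that are smoothly but not analytically integrable have been constructed before \cite{BT,GZ}; here the phenomenon occurs in a common machine. Finally, recurrence of the unforced motion yields global controllability and solves the stabilization problem of \cite{GBD} almost globally (Theorems \ref{control} and \ref{stab}).

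\section{System description}

We use the model of \cite{GBD}. The body has mass $m_b$, and its center of mass is at distance $b>0$ from the axle. The wheels have mass $m_W$, radius $r$ and separation $d$. The coordinates on $Q=SE(2)\times\mathbb S^1\times\mathbb S^1$ are:
\begin{enumerate}
\item the midpoint $(x,y)$ of the axle and the heading $\theta$;
\item the mean wheel angle $\phi$;
\item the tilt $\alpha$, measured from the upright position and unrestricted.
\end{enumerate}
Put $v=r\dot\phi$, $\omega=\dot\theta$, $k=m_bb$, $\gamma=kg>0$ and $s=\cos\alpha$. The constraint distribution $\D$ is given by $\dot x=v\cos\theta$, $\dot y=v\sin\theta$. The Lagrangian is
\begin{align*}
L={}&\tfrac12(m_b+2m_W)(\dot x^2+\dot y^2)+I_{Wyy}\dot\phi^2+\tfrac12f\omega^2+\tfrac12c\dot\alpha^2-\gamma s\\
&+ks\dot\alpha(\dot x\cos\theta+\dot y\sin\theta)+k\omega\sin\alpha\,(\dot y\cos\theta-\dot x\sin\theta).
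\end{align*}
Here $c=I_{Byy}+m_bb^2$, and the total yaw inertia is
\[
f(s)=f_0+J(1-s^2),\qquad J=I_{Bxx}+m_bb^2-I_{Bz}.
\]
We call the body \emph{tall} if $J>0$. Set
\[
h=m_b+2m_W+\frac{2I_{Wyy}}{r^2},\qquad m(s)=c-\frac{k^2s^2}{h},\qquad \delta=J-\frac{k^2}{h}.
\]
The kinetic energy is positive definite, so $f$ and $m$ are positive on $[-1,1]$.

With wheel torques $\tau_1,\tau_2$, the Lagrange--d'Alembert equations are
\begin{align}
\tfrac{d}{dt}(hv+ks\dot\alpha)&=k\omega^2\sin\alpha+(\tau_1+\tau_2)/r,\label{e1}\\
\tfrac{d}{dt}(f\omega)&=-kv\omega\sin\alpha+d(\tau_2-\tau_1)/(2r),\label{e2}\\
c\ddot\alpha+ks\dot v&=(\gamma+Js\omega^2)\sin\alpha-\nu(\tau_1+\tau_2).\label{e3}
\end{align}
We allow $\nu=0$, as in \cite{GBD}, and $\nu=1$, which includes the reaction of the motors on the body. These equations are computed directly from $L$; the final formulas of \cite{GBD} differ in some factors and signs.

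The following frame makes the kinetic energy a sum of squares:
\[
\eta_0=\sqrt m\,\dot\alpha,\qquad \eta_1=(hv+ks\dot\alpha)/\sqrt h,\qquad \eta_2=\sqrt f\,\omega .
\]
The reduced space is $\M=\D/(SE(2)\times\mathbb S^1)=\mathbb S^1\times\R^3$, with coordinates $(\alpha,\eta)$. The energy is $E=\frac12|\eta|^2+\gamma s$.

\begin{claim}
Let $A=m^{-1/2}$, $B=\delta sA/f$ and $C=k/(\sqrt h f)$, which are functions of $s$. Then \eqref{e1}--\eqref{e3} are equivalent to
\begin{equation}\label{X}
\dot\alpha=A\eta_0,\qquad \dot\eta=\sin\alpha\,\big[(\gamma A,0,0)+N(\eta)\big]+\tau_1Z^1+\tau_2Z^2,
\end{equation}
where
\begin{align*}
N(\eta)&=\big(B\eta_2^2,\ C\eta_2^2,\ -\eta_2(B\eta_0+C\eta_1)\big),\\
Z^j&=\Big(-A\Big(\nu+\frac{ks}{hr}\Big),\ \frac1{r\sqrt h},\ \frac{(-1)^jd}{2r\sqrt f}\Big).
\end{align*}
\end{claim}
\begin{proof}
The equation for $\eta_1$ is \eqref{e1}. Eliminating $\dot v$ from \eqref{e3} gives
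\[
m\ddot\alpha+\tfrac12\dot m\dot\alpha=(\gamma+\delta s\omega^2)\sin\alpha-\Big(\nu+\frac{ks}{hr}\Big)(\tau_1+\tau_2),
\]
whose left side is $\sqrt m\,\dot\eta_0$. In \eqref{e2}, substitute $\frac d{dt}(f\omega)=\sqrt f\,\dot\eta_2+Js\dot\alpha\omega\sin\alpha$ and $v=\eta_1/\sqrt h-ks\dot\alpha/h$.
\end{proof}

We write $X$ for the unforced field, on $\M$ or on $\D$. Since $C>0$ and $\gamma A>0$, its equilibria in $\M$ form the two planes
\[
\mathcal E=\{\sin\alpha=0,\ \eta_0=0\}.
\]
These are the steady motions, upright or hanging, with arbitrary $v$ and $\omega$. The energy is proper on $\M$, and $\dot E=O(|\eta|)$ for bounded torques. Hence solutions with bounded torques exist for all time.

\section{Conserved quantities in the WIP mechanism}

Throughout this section $\tau_1=\tau_2=0$.

\subsection{The folded system and the first integrals}

The reflection $R(\alpha,\eta)=(-\alpha,\eta)$ satisfies $R_*X=-X$. Consider the fold $\Phi(\alpha,\eta)=(\cos\alpha,\eta)$, which identifies each point with its mirror image. By \eqref{X},
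\begin{equation}\label{fold}
d\Phi\cdot X=\sin\alpha\ (Y\circ\Phi),
\end{equation}
where, with $\partial_i=\partial/\partial\eta_i$,
\begin{equation}\label{Y}
Y=A(\gamma\partial_0-\eta_0\partial_s)+\eta_2^2(B\partial_0+C\partial_1)-\eta_2(B\eta_0+C\eta_1)\partial_2 .
\end{equation}
We extend $Y$ from $|s|\le1$ to $\R^4$. Choose $s_1>1$ with $f,m>0$ on $[-s_1,s_1]$. Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ near $[-1,1]$ and is supported in $(-s_1,s_1)$. In this subsection and the next, replace $(A,B,C)$ in \eqref{Y} by $(\chi A+1-\chi,\chi B,\chi C)$. The extended field still conserves $E$.

\begin{claim}\label{box}
There are smooth functions $u,I_1,I_2$ on $\R^4$ such that $(u,E,I_1,I_2)$ is a diffeomorphism onto $\R^4$, and $Y=\partial/\partial u$ in these coordinates.
\end{claim}
\begin{proof}
Along an orbit, $|\eta|^2=2(E-\gamma s)$, so $|Ys|\le\mathrm{const}\,(1+|s|)^{1/2}$. Thus $Y$ is complete. The original coefficient $C$ is positive on $[-s_1,s_1]$, so there is a constant $K$ with $|B|\le KC$ on $\R$. Then
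\begin{equation}\label{lyap}
Y(\eta_0+K\eta_1)=\gamma A+(B+KC)\eta_2^2\ \ge\ \gamma\min A>0 .
\end{equation}
Along every forward orbit we therefore have $|\eta|\to\infty$, and so $s\to-\infty$.

For $s<-s_1$, the field $Y$ equals the free-fall field $Y_\infty=\gamma\partial_0-\eta_0\partial_s$. Every orbit of either field enters the open set $O=\{s<-s_1,\ \eta_0>0\}$ and stays there. Let $\psi^t$ and $\psi_\infty^t$ be the two flows. As for wave operators \cite{Nelson}, define
\[
W=\lim_{t\to+\infty}\psi_\infty^{-t}\circ\psi^t .
\]
Near any point the expression is independent of $t$ for large $t$, so $W$ is smooth. For the same reason $\lim\psi^{-t}\circ\psi_\infty^t$ is a smooth inverse. The map $W$ preserves $E$ and carries $Y$ to $Y_\infty$. The coordinates $(\eta_0/\gamma,E,\eta_1,\eta_2)$ straighten $Y_\infty$ globally. Take $u=(\eta_0\circ W)/\gamma$ and $I_j=\eta_j\circ W$.
\end{proof}

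We use the same letters for the pullbacks of $u,I_1,I_2$ to $\M$ by $\Phi$.

\begin{theorem}\label{main}
For all values of the parameters of Section 2, the following hold.
\begin{enumerate}
\item The functions $E,I_1,I_2$ are $C^\infty$ first integrals of $X$ on $\M$, independent at every point outside $\mathcal E$.
\item There is a $C^\infty$ volume form $\mu$ on $\M$ with
\begin{equation}\label{nambu}
\iota_X\mu=dE\wedge dI_1\wedge dI_2 .
\end{equation}
In particular, $\mu$ is invariant.
\item The formula $\{F,H\}\mu=dF\wedge dH\wedge dI_1\wedge dI_2$ defines a Poisson bracket on $\M$. It has Casimirs $I_1,I_2$ and rank two outside $\mathcal E$, and $XF=\{F,E\}$ for every smooth $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Conservation follows from \eqref{fold} and Claim \ref{box}. Write
\[
\Omega=du\wedge dE\wedge dI_1\wedge dI_2=\rho(s,\eta)\,ds\wedge d^3\eta ,
\]
where $\rho$ is smooth and nowhere zero. Put $\mu=-\rho(\cos\alpha,\eta)\,d\alpha\wedge d^3\eta$, so that $\Phi^*\Omega=\sin\alpha\,\mu$. Where $\sin\alpha\ne0$, \eqref{fold} gives
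\[
\Phi^*(\iota_Y\Omega)=\iota_{X/\sin\alpha}(\sin\alpha\,\mu)=\iota_X\mu .
\]
This is \eqref{nambu}, which extends to $\M$ by continuity. Its right side is closed, so $\mu$ is invariant. Its left side vanishes only on $\mathcal E$, which gives independence.

By \eqref{nambu}, $(XF)\mu=dF\wedge\iota_X\mu=\{F,E\}\mu$. Outside $\mathcal E$ the bracket comes from a nonzero bivector tangent to the level surfaces of $(I_1,I_2)$. Every bivector on a surface is Poisson. Hence the Jacobi identity holds outside $\mathcal E$, and everywhere by continuity.
\end{proof}

No change of time is involved in part 3. Gravity is essential. If $\gamma=0$, the points with $\eta_0=\eta_2=0$ are equilibria at which the divergence is $-C\eta_1\sin\alpha$, so no smooth volume is invariant.

\subsection{Shape dynamics and reconstruction}

\begin{theorem}\label{motion}
For all values of the parameters, the following hold.
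\begin{enumerate}
\item Every solution on $\M$ is periodic, or converges to an equilibrium in each direction of time. The nonconstant periodic orbits fill an open set $\mathcal P$ of full measure.
\item For almost every initial state in $\D$, the motion is quasi-periodic with at most three frequencies. In particular, it is recurrent and $(x,y)$ stays bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $\xi(t)$ be a nonconstant solution on $\M$. The zeros of $\sin\alpha(t)$ are simple, because $\xi(t)\notin\mathcal E$. If $t_1$ is a zero, uniqueness gives $\xi(t_1+t)=R\xi(t_1-t)$. So if $t_1<t_2$ are consecutive zeros, $\xi$ has period $T=2(t_2-t_1)$.

If there is at most one zero, then $\dot u=\sin\alpha$ has constant sign for large $t$. The orbit is bounded, so $u$ converges and
\begin{equation}\label{L1}
\int_0^\infty|\sin\alpha|\,dt<\infty .
\end{equation}
By Claim \ref{box}, $\Phi(\xi(t))$ converges. Since the sign of $\sin\alpha$ is fixed, $\xi(t)$ converges too, necessarily to an equilibrium. The same argument applies as $t\to-\infty$.

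By the implicit function theorem, $\mathcal P$ is open and $T$ is real-analytic on it. The map $\mathcal I=(E,I_1,I_2)$ sends the complement of $\mathcal P$ into $\mathcal I(\mathcal E)$, which is a null set in $\R^3$. As $\mathcal I$ is a submersion outside $\mathcal E$, that complement is null.

2. The angle turned in one period, $\Theta=\int_0^T\omega\,dt$, is real-analytic on $\mathcal P$. We show that it is unbounded on each component $U$ of $\mathcal P\cap\{\eta_2>0\}$. The case $\eta_2<0$ is symmetric.

The set $\M_+=\{\eta_2>0\}\setminus\mathcal E$ is invariant and connected. It contains nonperiodic points, because an upright equilibrium with small $\eta_2>0$ has the positive eigenvalue $(A(\gamma A+B\eta_2^2))^{1/2}$, and hence an unstable manifold. So $U$ has a boundary point $\xi\in\M_+$, and $\xi\notin\mathcal P$. By \eqref{X} and \eqref{L1}, $\log\eta_2$ converges along the orbit of $\xi$. Thus $\int_0^\infty\omega\,dt=\infty$ on that orbit. If $\xi_n\in U$ tends to $\xi$, then $T(\xi_n)\to\infty$, since otherwise $\xi$ would be periodic or an equilibrium. Positivity of $\omega$ and continuous dependence now give $\Theta(\xi_n)\to\infty$.

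Hence $\Theta\notin2\pi\mathbb Z$ almost everywhere. We finish by the usual reconstruction \cite{Hermans}. For such an orbit, the displacement in $SE(2)\times\mathbb S^1$ over one period consists of a rotation about some point of the plane and a shift of $\phi$. It equals $\exp(T\zeta)$, where $\exp(t\zeta)$ rotates uniformly about that point and shifts $\phi$ uniformly. The full motion is $\exp(t\zeta)$ applied to a $T$-periodic curve.
\end{proof}

\subsection{Polynomial and analytic integrals}

The construction of $I_1,I_2$ used a cut-off function. We now ask whether more regular integrals exist. On $0<\alpha<\pi$, an integral $F$ of $X$ is an integral of $Y$ in the variables $(s,\eta)$. From now on $A,B,C$ are the original algebraic functions.

On the invariant set $\eta_2=0$, the field $Y$ reduces to $Y_0=A(\gamma\partial_0-\eta_0\partial_s)$. Its orbits lie on the parabolas
\begin{equation}\label{parab}
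\eta_1=\lambda,\qquad \eta_0=\sqrt{2\gamma}\,z,\qquad s=e-z^2,
\end{equation}
on which $E=\gamma e+\lambda^2/2$. Suppose that
\begin{equation}\label{exp}
F=P(E,\eta_1)+\sum_{j\ge1}\eta_2^j\,G_j(s,\eta_0,\eta_1).
\end{equation}
Let $q(e,\lambda)$ be the value of $\partial P/\partial\eta_1$ on \eqref{parab}. Comparing powers of $\eta_2$ in $YF=0$ gives
\begin{equation}\label{var}
Y_0G_j-j(B\eta_0+C\eta_1)G_j=-Cq
\end{equation}
in two situations: for $j=2$, and, when $q\equiv0$, for the least $j$ with $G_j\not\equiv0$. Along \eqref{parab} this equation reads
\begin{equation}\label{ode}
f\,\frac{dG}{dz}-j(2\delta sz+\lambda a)\,G=-aq,\qquad a(s)=k\sqrt{\frac{2m(s)}{\gamma h}} .
\end{equation}
Let $s_m=\sqrt{hc}/k>1$ be the positive zero of $m$. If $J>0$, let $s_f=\sqrt{1+f_0/J}>1$ be the positive zero of $f$.

\medskip\noindent\textbf{Case I: integrals polynomial in the velocities.}

\begin{theorem}\label{poly}
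If $\delta\ne0$, every first integral on $\M$ that is polynomial in $\eta$, with coefficients smooth in $\alpha$, is a polynomial in $E$. If $\delta=0$, then $\frac12\eta_0^2+\gamma s$ is an additional integral.
\end{theorem}
\begin{proof}
If $\delta=0$, then $B=0$ and the assertion follows from \eqref{X}. Let $\delta\neq0$. On $\eta_2=0$ write $F=\sum F_n(s,\eta_1)\eta_0^n$. The equation $Y_0F=0$ gives $F_1=0$ and $\gamma(n+1)F_{n+1}=\partial_sF_{n-1}$. Hence $F_0$ is polynomial in $s$, and $F=F_0(e,\eta_1)$ on $\eta_2=0$. So \eqref{exp} holds with $P$ a polynomial and each $G_j$ polynomial in $\eta_0,\eta_1$.

Suppose that $q\not\equiv0$. Fix $e\in(1,s_m)$ with $q(e,\lambda)=\sum q_i\lambda^i\not\equiv0$. On the branch $z=\sqrt{e-s}$ write $G_2=\sum g_i(s)\lambda^i$. Then \eqref{ode} becomes
\[
\Lambda g_i-g_{i-1}=-\tfrac12q_i,\qquad \Lambda=-\frac{\sqrt{e-s}}{a}\Big(f\frac d{ds}+2\delta s\Big).
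\]
Applying $\Lambda^i$ and summing over $i$ gives $\sum q_i\Lambda^i1=0$. The functions $\Lambda^i1$ are algebraic, so this relation persists under analytic continuation. We show that they are linearly independent.

If $f(s_m)\ne0$, induction shows that $\Lambda^i1$ has exact order $(s-s_m)^{1-3i/2}$ for $i\ge1$. If $f(s_m)=0$, then $J>0$, and the leading terms at $s_m$ and at infinity are
\[
\Lambda(s-s_m)^{-i/2}\approx c_1(2\delta+Ji)(s-s_m)^{-(i+1)/2},\qquad
\Lambda s^{i/2}\approx c_2\big(2\delta-\tfrac12Ji\big)s^{(i+1)/2},
\]
with $c_1,c_2\neq0$. So $\Lambda^i1$ has exact order $(s-s_m)^{-i/2}$ at $s_m$ if $\delta>0$, and exact order $s^{i/2}$ at infinity if $\delta<0$. In every case the orders are distinct, a contradiction.

Thus $q\equiv0$. Comparing degrees in $\eta_1$ in \eqref{var} shows that every $G_j$ vanishes, so $F=P(E)$ for $0<\alpha<\pi$. The same holds for $-\pi<\alpha<0$, and the two polynomials agree by continuity at $\alpha=0$.
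\end{proof}

\noindent\textbf{Case II: real-analytic integrals.} The field $Y$ is analytic and nowhere zero near $|s|\le1$, so analytic integrals exist near every point. The obstruction is global. As in Ziglin's method \cite{Ziglin}, we use the monodromy of a variational equation. Here $F$ is given only on the real phase space, and we reach the singularities by continuation in the parameter $e$.

\begin{theorem}\label{analytic}
Suppose that $J>0$, $\delta\ne0$ and $s_f\ne s_m$. Then every real-analytic first integral $F$ on $\M$ satisfies $dF\wedge dE\equiv0$.
\end{theorem}
\begin{proof}
Let $P(E,\lambda)$ be the value of $F$ at $s=0$, $\eta=(\sqrt{2E-\lambda^2},\lambda,0)$. It is analytic for $2E>\lambda^2$. For $0<e<1$, we have $F=P$ along the arc $|z|\le\sqrt e$ of \eqref{parab}. By analyticity, \eqref{exp} is then the Taylor expansion of $F$ in $\eta_2$ over the connected region $|s|<1$, $e>0$.

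Assume that $dF\wedge dE\not\equiv0$. Either $q\not\equiv0$ and we take $j=2$, or $q\equiv0$ and we take the least $j$ with $G_j\not\equiv0$. Fix $\lambda>0$. Let $G_\pm(e)$ be the values of $G_j$ at $s=0$, $\eta_0=\pm\sqrt{2\gamma e}$. The functions $G_\pm$ and $q$ are holomorphic in $e$ near the whole half-line $e>0$. Continuation of solutions of \eqref{ode} along a path is an affine map of $\mathbb C$, which we call transport.

\emph{Step 1: moving $e$ towards $s_f$.} Let $\Pi$ be the real segment from $0$ to $s_f$, with a small detour above $s_m$ if $s_m<s_f$. Continue $a$ along $\Pi$. For $e$ interior to $\Pi$, let $\ell_e$ be the path in the $z$-plane from $-\sqrt e$ through $0$ to $\sqrt e$ along which $s=e-z^2$ runs on $\Pi$ from $0$ to $e$ and back. These paths vary continuously and avoid the singularities of \eqref{ode}. Transport along $\ell_e$ takes $G_-(e)$ to $G_+(e)$ for $0<e<1$. By analytic continuation, it does so for every $e$ interior to $\Pi$.

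Fix a small $\varrho>0$, and let $|e-s_f|<\varrho^2/4$. In the disc $|z|\le\varrho$ the only singularities of \eqref{ode} are $\pm z_e$, where $z_e^2=e-s_f$. For real $e<s_f$, the path $\ell_e$ consists of $[-\varrho,\varrho]$ and two tails. Transport along the tails is holomorphic in $e$ on a full neighborhood of $s_f$. It takes $G_\pm$ to functions $\widehat G_\pm$, holomorphic near $s_f$, such that
\begin{equation}\label{rel}
S\,\widehat G_-=\widehat G_+\qquad\text{for real }e<s_f\text{ near }s_f .
\end{equation}
Here $S$ is transport along $[-\varrho,\varrho]$, and we take $z_e=i\sqrt{s_f-e}$.

\emph{Step 2: circling $s_f$.} Let $S_+$ and $S_-$ be the transports from $-\varrho$ to $\varrho$ along the upper and lower semicircles. They are single-valued in $e$. When $e$ circles $s_f$ once counterclockwise, the points $\pm z_e$ turn through $\pi$. Turn the diameter with them, and join its ends to $\mp\varrho$ by arcs of the circle. This shows that $S$ continues to $S_+S^{-1}S_-$. After a second turn it becomes $S_+S_-^{-1}SS_+^{-1}S_-$. Both maps satisfy \eqref{rel}.

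The maps $M_\pm=S^{-1}S_\pm$ are the monodromies clockwise around $z_e$ and counterclockwise around $-z_e$. We have shown that
\begin{equation}\label{fix}
M_+M_-\quad\text{and}\quad M_+M_-^{-1}M_+^{-1}M_-\quad\text{both fix }\widehat G_- .
\end{equation}
The linear parts of $M_\pm$ are $\exp(\mp2\pi i\,r_\pm)$, where
\[
r_\pm=\frac{j\delta}{2J}\pm\frac{j\lambda\,a(s_f)}{4Js_fz_e}
\]
are the residues of $j(2\delta sz+\lambda a)/f$. Since $a(s_f)\ne0$, none of $r_+$, $r_-$, $r_+-r_-$ is an integer, except for countably many $e$. We discard those values.

If $q\equiv0$, then $M_+M_-$ is multiplication by a number other than $1$. So $\widehat G_-$ vanishes, and hence so does $G_-$. As $\lambda>0$ was arbitrary, $G_j$ vanishes on an open set, a contradiction.

Thus $j=2$ and $q\not\equiv0$. Restrict $\lambda$ to an interval of positive numbers on which $q(\cdot,\lambda)\not\equiv0$. The commutator in \eqref{fix} is a translation with a fixed point, so $M_+$ and $M_-$ commute. Each has a unique fixed point, and these must coincide. Since $r_\pm\notin\mathbb Z$, the fixed point of $M_\pm$ is the solution that is holomorphic at $\pm z_e$. Divide by $q$. For a sequence $e\to s_f$, we obtain solutions $H_e$ of \eqref{ode} with $q=1$ that are holomorphic on $|z|\le\varrho$.

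\emph{Step 3: the limit $e=s_f$.} The equation remains regular on the circle $|z|=\varrho$. So if values at $z=\varrho$ converge, the solutions converge on that circle, and then on the disc by the maximum principle. If $H_e(\varrho)$ were unbounded, a subsequence of $H_e/H_e(\varrho)$ would converge to a nonzero holomorphic solution of the homogeneous equation at $e=s_f$. There $f=O(z^2)$ and $\lambda a\ne0$, so the lowest Taylor coefficient rules out such a solution. Hence a subsequence of $H_e$ converges to a holomorphic solution $H$ of \eqref{ode} with $e=s_f$ and $q=1$.

Now $f=Jz^2(s_f+s)$ and $df/dz=4Jsz$. The function $-2a/f$ is even in $z$ and has a double pole at $0$. Let $\sigma$ be its odd primitive, so that $1/\sigma$ is a local coordinate at $z=0$. With $\varphi=f^{-\delta/J}$, the equation for $H$ is
\begin{equation}\label{exact}
d\big(\exp(\lambda\sigma)\varphi H\big)=\tfrac12\exp(\lambda\sigma)\varphi\,d\sigma .
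\end{equation}
For large $|\sigma|$ there is a convergent expansion $\varphi=\sum_{n\ge0}\varphi_n\sigma^{\kappa-n}$, with $\kappa=2\delta/J$ and $\varphi_0\ne0$. It does not depend on $\lambda$. Integrate \eqref{exact} along a Hankel contour that comes from $\sigma=-\infty$, follows a large circle and returns. The left side contributes zero. Hankel's formula for $1/\Gamma$ gives
\[
\sum_{n\ge0}\frac{\varphi_n\lambda^n}{\Gamma(n-\kappa)}=0 .
\]
This entire function of $\lambda$ vanishes on an interval, so all its coefficients vanish. The term $n=0$ shows that $\kappa$ is a nonnegative integer. But $\kappa=2-2k^2/(hJ)<2$ and $\kappa\neq0$. Hence $\kappa=1$, and $\varphi_n=0$ for $n\ge2$. That is, $f^{-1/2}=\varphi_0\sigma+\varphi_1$. Differentiating and squaring gives
\[
Js^2=\varphi_0^2\,a(s)^2\,(s_f+s).
\]
The right side is a polynomial of degree three in $s$, a contradiction.
\end{proof}

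These arguments also restrict invariant volumes. By \eqref{X}, the field $X/(A\eta_2)$ is divergence free. So a volume $\rho\,d\alpha\wedge d^3\eta$ is invariant exactly when $\rho A\eta_2$ is a first integral. Such an integral has $P=0$, and the degree comparison in \eqref{var} shows that $\rho$ is never polynomial in the velocities. In particular, it is never a function of $\alpha$ alone. Under the hypotheses of Theorem \ref{analytic}, it cannot be real-analytic.

\section{Control of the WIP mechanism}

If $\nu hr=k$, the set $\{\alpha=\pi,\ \eta_0=0\}$ is invariant under \eqref{X} for all torques. This is the only obstruction to controllability, and it does not arise when $\nu=0$.

\begin{theorem}\label{control}
Let $\nu hr\ne k$ and $\varepsilon>0$, and let one of the two torques be identically zero. Then any state in $\D$ can be steered to any other in finite time, with the other torque piecewise constant and bounded by $\varepsilon$.
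\end{theorem}
\begin{proof}
Let $Z=(Z_0,Z_1,Z_2)$ be the remaining input field, and let $\mathcal L$ be the Lie algebra generated by $X$ and $Z$ on $\D$. Recurrent points of $X$ are dense by Theorem \ref{motion}. By (A2) of the Appendix, it suffices to show that $\mathcal L$ has full rank everywhere.

Let $\mathcal V$ be the space of fields in $\mathcal L$ of the form $V=\sum V_i(\alpha)\partial_i$. It contains $Z$. For $V\in\mathcal V$ the bracket $[V,[X,V]]$ belongs to $\mathcal V$, and on $0<\alpha<\pi$,
\[
[V,[X,V]]=-2\sin\alpha\,\langle V\rangle,\qquad \langle V\rangle=AV_0\,\partial_sV+N(V).
\]
At $s=0$ we have $B=0$ and $\partial_sZ_1=\partial_sZ_2=0$. There the last two components of $Z$ and $\langle Z\rangle$ are $(Z_1,Z_2)$ and $CZ_2(Z_2,-Z_1)$, which are independent.

Suppose that $\mathcal V$ has rank two for all $s$ near $0$. Its values then form a smooth family of planes $V_0=l_1(s)V_1+l_2(s)V_2$. Since $\langle V\rangle$ lies in the same plane,
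\[
AV_0(l_1'V_1+l_2'V_2)+(B-l_1C)V_2^2+l_2V_2(BV_0+CV_1)=0
\]
for all $V_1,V_2$. The coefficient of $V_1^2$ gives $l_1l_1'=0$, so $l_1$ is constant. The other two coefficients give
\[
Al_1l_2'+l_2(l_1B+C)=0,\qquad Al_2l_2'+(1+l_2^2)B-l_1C=0 .
\]
Eliminating $l_2'$ yields $(l_1^2+l_2^2)C=l_1B$. At $s=0$ this forces $l_1=0$, and then $l_2\equiv0$. But $Z_0\not\equiv0$, a contradiction. Hence $\mathcal V$ has rank three somewhere. By analyticity, it has rank three outside a finite set of angles $\alpha$.

Away from those angles, the fields $[X,V]$ with $V\in\mathcal V$ project to fields on $Q$ that span the constraint distribution. This distribution is spanned by
\[
\partial_\alpha,\qquad \partial_\theta,\qquad \cos\theta\,\partial_x+\sin\theta\,\partial_y+r^{-1}\partial_\phi .
\]
Bracketing the last field with $\partial_\theta$ once and twice gives the two missing directions. So $\mathcal L$ has full rank away from the exceptional angles.

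By (A1), it remains to exclude an orbit of $\{X,Z\}$ on which $\alpha$ is constant. On such an orbit $X\alpha=0$, so $\eta_0=0$. Then $Z_0=0$ and $\sin\alpha\,(\gamma A+B\eta_2^2)=0$ on it. The flow of $Z$ reaches $\eta_2=0$, so $\sin\alpha=0$. Now $Z_0=0$ forces $\alpha=\pi$ and $\nu hr=k$, which is excluded.
\end{proof}

\begin{theorem}\label{stab}
Let $\nu hr\ne k$ and $\varepsilon>0$. Let $\xi_*\in\M$ be the steady upright motion with any prescribed speed $v_*$ and yaw rate $\omega_*$. There is a $C^\infty$ feedback $(\tau_1,\tau_2):\M\to[-\varepsilon,\varepsilon]^2$ for which $\xi_*$ is asymptotically stable and attracts almost every point of $\M$.
\end{theorem}
\begin{proof}
By Theorem \ref{control} and Claim \ref{density} of the Appendix, it suffices to find a smooth local stabilizing feedback that vanishes at $\xi_*$. Let $p$ be the difference between
\[
c\dot\alpha+ksv+\nu r(hv+ks\dot\alpha)
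\]
and its value at $\xi_*$. By \eqref{e1} and \eqref{e3},
\[
\dot p=\sin\alpha\,\big(\gamma+(Js+\nu rk)\omega^2-kv\dot\alpha\big).
\]
Near $\xi_*$, the functions $(\alpha,\dot\alpha,\omega,p)$ are coordinates, and the torques assign $\ddot\alpha$ and $\dot\omega$ freely. At $\xi_*$, zero accelerations correspond to zero torques. Put $D=J+\nu rk$ and $\beta=\gamma+D\omega_*^2$.

If $\beta\ne0$, assign $\ddot\alpha=-\dot\alpha-\alpha-p/(2\beta)$ and $\dot\omega=\omega_*-\omega$. The characteristic polynomial of the linearization is $(\lambda+1)(\lambda^3+\lambda^2+\lambda+\frac12)$, which is Hurwitz.

If $\beta=0$, then $D\omega_*\ne0$. Assign $\ddot\alpha=-\dot\alpha-\alpha-D\omega_*p^2$ and $\dot\omega=\omega_*-\omega+p$. One eigenvalue is zero and the others have negative real part. On a center manifold,
\[
\alpha=-D\omega_*p^2+O(p^3),\qquad \dot\alpha=O(p^3),\qquad \omega=\omega_*+p+O(p^2).
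\]
Hence $\dot p=-2D^2\omega_*^2p^3+O(p^4)$ there, and $\xi_*$ is asymptotically stable.
\end{proof}

The word ``almost'' cannot be removed, because a basin of attraction is contractible and $\M$ is not.

\section{Future work}

Theorem \ref{analytic} leaves open whether an additional analytic integral exists when $J\le0$, or when $s_f=s_m$ and $\delta\ne0$. The reflection $R$ comes from the fore--aft symmetry of the body in the model of \cite{GBD}, and bodies without that symmetry are not covered. The feedback of Theorem \ref{stab} is not in closed form, and its trajectories may swing the body below the axle. It would be useful to compute $I_1,I_2$ numerically and build explicit swing-up laws from them, and to take limits on the tilt into account.

\section{Appendix}

We use two standard facts; see \cite[Chapters 5 and 8]{AS}.

\medskip\noindent(A1) \emph{Nagano--Sussmann.} The rank of the Lie algebra generated by a family of complete real-analytic vector fields is constant on each orbit. An orbit is the set reached from a point by composing their flows in both directions of time.

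\medskip\noindent(A2) \emph{Lobry--Bonnard.} Let $X+\tau Z$, $|\tau|\le\varepsilon$, be complete real-analytic fields on a connected manifold. Suppose that the recurrent points of $X$ are dense, and that $X$ and $Z$ generate a Lie algebra of full rank everywhere. Then any point can be steered to any other by a piecewise constant control with $|\tau|\le\varepsilon$.

\medskip
Almost global stabilization of asymptotically controllable systems is due to Rifford \cite{Rifford}. We prove the version needed here, using Rantzer's density criterion \cite{Rantzer} and the convexity observed in \cite{PPR}. Write $U=[-\varepsilon,\varepsilon]^2$ and $\tau\cdot Z=\tau_1Z^1+\tau_2Z^2$.

\begin{claim}\label{density}
Suppose that every point of $\M$ can be steered to $\xi_*$ by a piecewise constant control in $U$. Suppose also that a smooth feedback $\tau^0$, with $\tau^0(\xi_*)=0$, makes $\xi_*$ locally asymptotically stable. Then some smooth feedback $\M\to U$ agrees with $\tau^0$ near $\xi_*$ and gives $\xi_*$ a basin of full measure.
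\end{claim}
\begin{proof}
After a cut-off, $\tau^0$ maps $\M$ to $U$. Choose compact neighborhoods $\mathcal N'$ and $\mathcal N$ of $\xi_*$, with $\mathcal N'\subset\operatorname{int}\mathcal N$, that are forward invariant under $\tau^0$ and lie in its basin. Choose a smooth $\chi:\M\to[0,1]$ that equals $0$ on $\mathcal N'$ and $1$ outside $\operatorname{int}\mathcal N$.

Given a point $\xi$, take a control $\tau(t)$ that steers it to $\xi_*$. Apply $\chi\tau(t)+(1-\chi)\tau^0$ up to the time at which the trajectory of $\xi$ first meets $\mathcal N$, and apply $\tau^0$ afterwards. This time-dependent feedback takes values in $U$ and always equals $\tau^0$ on $\mathcal N'$. At some positive time it has carried a whole neighborhood of $\xi$ into $\mathcal N'$.

We can therefore choose smooth compactly supported densities $\sigma_n\ge0$ whose positivity sets cover $\M$, and feedbacks $\tau^n(t,\cdot)$ of this kind that carry $\operatorname{supp}\sigma_n$ into $\mathcal N'$ at times $t_n>0$. Let $\sigma_n^t$ be the transported density, and put
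\[
\rho_n=\int_0^{t_n}\sigma_n^t\,dt,\qquad w_n=\int_0^{t_n}\tau^n(t,\cdot)\,\sigma_n^t\,dt .
\]
These are smooth and compactly supported. The continuity equation gives
\[
\operatorname{div}(\rho_nX+w_n\cdot Z)=\sigma_n-\sigma_n^{t_n}.
\]
Take weights $c_n>0$ so small that $\rho=\sum c_n\rho_n$ and $w=\sum c_nw_n$ converge with all derivatives, and $\int\rho<\infty$. Then $\rho>0$ everywhere. The feedback $w/\rho$ is smooth, takes values in the convex set $U$, and equals $\tau^0$ on $\mathcal N'$. Its closed-loop field $\widetilde X$ is complete and satisfies $\operatorname{div}(\rho\widetilde X)>0$ outside $\mathcal N'$.

The complement $\mathcal K$ of the basin is closed, invariant and disjoint from $\mathcal N'$. Let $\Psi$ be the time-one map of $\widetilde X$. Liouville's formula gives $(\rho\circ\Psi)\det D\Psi>\rho$ on $\mathcal K$. Since $\Psi(\mathcal K)=\mathcal K$, both sides have the same finite integral over $\mathcal K$. Hence $\mathcal K$ is a null set.
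\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} A. A. Agrachev, Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer (2004).
\bibitem{Angeli} D. Angeli, Almost global stabilization of the inverted pendulum via continuous state feedback, Automatica 37 (2001).
\bibitem{BS} P. Balseiro, N. Sansonetto, First integrals and symmetries of nonholonomic systems, arXiv:2101.01216.
\bibitem{BKMM} A. M. Bloch, P. S. Krishnaprasad, J. E. Marsden, R. M. Murray, Nonholonomic mechanical systems with symmetry, Arch. Rational Mech. Anal. 136 (1996).
\bibitem{BT} A. V. Bolsinov, I. A. Taimanov, Integrable geodesic flows with positive topological entropy, Invent. Math. 140 (2000).
\bibitem{CB} W. Clark, A. Bloch, Existence of invariant volumes in nonholonomic systems subject to nonlinear constraints, arXiv:2009.11387.
\bibitem{Delgado} S. Delgado, P. Kotyczka, Energy shaping for position and speed control of a wheeled inverted pendulum in reduced space, Automatica 74 (2016).
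\bibitem{FGS} F. Fass\`o, A. Giacobbe, N. Sansonetto, Periodic flows, rank-two Poisson structures, and nonholonomic mechanics, Regul. Chaotic Dyn. 10 (2005).
\bibitem{Fici} L. Fici, D. Wahby, A. Detailleur, M. Barreau, G. Ducard, Region of attraction estimation for linear quadratic regulator, linear and robust model predictive control on a two-wheeled inverted pendulum, arXiv:2604.04455.
\bibitem{GBD} S. Gajbhiye, R. N. Banavar, S. Delgado, Symmetries in the wheeled inverted pendulum mechanism, arXiv:1612.01814.
\bibitem{GM} L. C. Garc\'ia-Naranjo, J. C. Marrero, The geometry of nonholonomic Chaplygin systems revisited, arXiv:1812.01422.
\bibitem{GZ} G. Gorni, G. Zampieri, Analytic-non-integrability of an integrable analytic Hamiltonian system, Differential Geom. Appl. 22 (2005).
\bibitem{Hermans} J. Hermans, A symmetric sphere rolling on a surface, Nonlinearity 8 (1995).
\bibitem{Nelson} E. Nelson, \emph{Topics in Dynamics I: Flows}, Princeton University Press (1969).
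\bibitem{Pathak} K. Pathak, J. Franch, S. K. Agrawal, Velocity and position control of a wheeled inverted pendulum by partial feedback linearization, IEEE Trans. Robotics 21 (2005).
\bibitem{PPR} S. Prajna, P. A. Parrilo, A. Rantzer, Nonlinear control synthesis by convex optimization, IEEE Trans. Automat. Control 49 (2004).
\bibitem{Rantzer} A. Rantzer, A dual to Lyapunov's stability theorem, Systems Control Lett. 42 (2001).
\bibitem{Rifford} L. Rifford, Stratified semiconcave control-Lyapunov functions and the stabilization problem, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 22 (2005).
\bibitem{Salerno} A. Salerno, J. Angeles, On the nonlinear controllability of a quasiholonomic mobile robot, Proc. IEEE Int. Conf. Robotics and Automation (2003).
\bibitem{Teixeira} M. A. Teixeira, Singularities of reversible vector fields, Physica D 100 (1997).
\bibitem{Zenkov} D. V. Zenkov, The geometry of the Routh problem, J. Nonlinear Sci. 5 (1995).
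\bibitem{Ziglin} S. L. Ziglin, Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics I, Funct. Anal. Appl. 16 (1982).
\end{thebibliography}

\end{document}
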